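# Learning importance-weighted kernels with far more dimensions than samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independence test; Adaptive kernel; Automatic relevance determination; Log-concave distribution

## Abstract

We ask how many dimensions an importance-weighted Gaussian kernel can have before learning its weights overfits. Known uniform bounds need either fewer dimensions $d$ than samples $n$, or a norm constraint on the weights. We show that neither is needed when the marginals are log-concave, or finite mixtures of such laws, with arbitrary correlations. Uniformly over all nonnegative weights, kernel embeddings and the Hilbert-Schmidt Independence Criterion are estimated at rate $\sqrt{\log(nd)/n}$ whenever $\log d\le n^{1/8}$. Uniform consistency over this class of distributions holds if and only if $\log d=o(\sqrt n)$. Consequently, maximizing the regularized test power criterion, with no sparsity penalty, leaves vanishing total weight on irrelevant dimensions and attains the optimal detection boundary $\log d/n$ for $n\le d\le\exp(n^{1/8})$. Without regularization of the variance, the criterion already diverges on pure noise when $d$ is proportional to $n$.

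## 1. Introduction

Kernel independence tests are used in variable screening, in causal discovery, and as the second stage of regression-based conditional independence tests. Their power depends on the kernel. In high dimension a single bandwidth is rarely adequate, because irrelevant coordinates dominate the distances.

Ren et al. [11] therefore give each coordinate its own weight. They learn the weights by maximizing an estimate of the power of the test based on the Hilbert-Schmidt Independence Criterion (HSIC) [6]. Their uniform bound for this estimate has order $\sqrt{d\log n/n}$ on a bounded parameter set, so it is informative only for $d\ll n$. Yet their image experiment fits 12,288 weights to 32 training samples without a sparsity penalty. The test is powerful and the weights are interpretable.

This suggests a question: *how many unpenalized importance weights can be learned from $n$ samples?* Counting parameters suggests about $n$. We show that for log-concave data the answer is $\exp(o(\sqrt n))$. The reason is that every importance-weighted kernel, however large or dense its weights, is very close to an average of functions that each involve only a few coordinates.

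**Contributions.**

- We bound the embedding error uniformly over all weights by $\sqrt{\log(nd)/n}$ (Theorem 1). The same rate follows for the learning criterion (Theorem 2).
- We bound the total weight learned on irrelevant dimensions (Theorem 3), and show that the test detects dependence of size $\log(nd)/n$ (Theorem 4).
- We prove that the embedding rate and the detection boundary are optimal for $d\ge n$, and that the condition $\log d=o(\sqrt n)$ cannot be relaxed (Propositions 2 and 3).
- We identify a high-dimensional failure of the unregularized criterion that its threshold term does not prevent (Proposition 1).

**Outline.** Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 presents the pitfall, the uniform bounds and their consequences. Sec. 5 gives the lower bounds, and Sec. 6 concludes. The proofs are in the *Appendix*.

## 2. Related work

Uniform convergence of power criteria was established for two-sample tests in [8] and studied for HSIC in [11,16]. These works cover a bounded parameter set by a net, so their bounds grow with the square root of the number of parameters. Xu et al. [16] question the need for a threshold term in the criterion. Our positive results hold with or without it.

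Distribution-free bounds for learned kernels use the pseudo-dimension [13] or the Rademacher chaos complexity [14,17]. For Gaussian kernels with one bandwidth per coordinate they give $\sqrt{d/n}$, up to logarithms. Our proof starts from the same chaos. Logarithmic dependence on $d$ is known for convex combinations of $d$ fixed kernels [4], and for coordinate weights confined to an $\ell_1$ ball [9]. To our knowledge, no such bound was known for unrestricted weights.

The observation that independent irrelevant coordinates shrink a population dependence measure, and so penalize themselves, appears in [9]; see also [7]. We use it in Theorem 3. In linear regression, a sign constraint can likewise replace a sparsity penalty [12].

Two further ideas are close to our proof. The Mondrian kernel [2] represents the Laplace kernel by random axis-aligned cuts. De et al. [5] approximate intersections of half-spaces near the origin by intersections of few half-spaces, under Gaussian measure. We need an approximation that adapts to unbounded weights and also controls the empirical measure.

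## 3. Preliminaries

### 3.1. Importance-weighted kernels

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from $P$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, with empirical measure $P_n$. Put $d=d_x+d_y$ and $\Lambda=\log(nd)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For $\theta=(w,u)\in\Theta=[0,\infty)^d$, define

$$k_w(x,x')=\exp\Big(-\sum_p w_p(x_p-x'_p)^2\Big),\qquad l_u(y,y')=\exp\Big(-\sum_p u_p(y_p-y'_p)^2\Big).$$

This is the closure of the family in [11, Eq. (20)], with the bandwidth absorbed into the weights. Let $\mathcal H_\theta$ be the reproducing kernel Hilbert space of $k_wl_u$. The worst embedding error is

$$\Delta=\sup_{\theta\in\Theta}\ \sup_{\|f\|_{\mathcal H_\theta}\le1}|P_nf-Pf|.$$

### 3.2. HSIC and the learning criterion

Let $\phi,\psi$ be the feature maps of $k_w,l_u$, with means $m_X,m_Y$. Set

$$\Sigma_\theta=\mathbb E[(\phi(X)-m_X)\otimes(\psi(Y)-m_Y)],\qquad f_\theta(x,y)=\langle\Sigma_\theta,(\phi(x)-m_X)\otimes(\psi(y)-m_Y)\rangle .$$

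HSIC is $H_\theta=\|\Sigma_\theta\|^2$, and the asymptotic variance of its estimator is $\sigma_\theta^2=4\operatorname{Var}f_\theta(X,Y)$. Replacing $P$ by $P_n$ gives $\widehat H_\theta$ and $\widehat\sigma^2_\theta$, the estimators in [11, Eqs. (4), (10)]. In terms of the centered Gram matrices, $\widehat f_\theta(x_i,y_i)=(\mathbf K_c\mathbf L_c)_{ii}/n$. Centered features have squared norm at most 2 and mean squared norm at most 1, so

$$\sigma_\theta^2\le16H_\theta\le16,\qquad \widehat\sigma_\theta^2\le16\widehat H_\theta\le16. \tag{1}$$

The criterion of [11], divided by $n$, and its population counterpart are

$$\widehat J_\lambda(\theta)=\frac{\widehat H_\theta-\widehat c_\theta/n}{\sqrt{\widehat\sigma_\theta^2+\lambda}},\qquad J_\lambda(\theta)=\frac{H_\theta}{\sqrt{\sigma_\theta^2+\lambda}}.$$

Here $\widehat c_\theta$ is the $(1-\alpha)$-quantile of a gamma law with mean $\mathcal E_0=\operatorname{Tr}\mathbf K_c\operatorname{Tr}\mathbf L_c/(n-1)^2\le1$. Markov's inequality gives

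$$0\le\widehat c_\theta\le\mathcal E_0/\alpha\le1/\alpha. \tag{2}$$

This is the only property of the threshold that we use. It also holds for the permutation quantile, since the permutation mean of $n\widehat H_\theta$ is $(n-1)\mathcal E_0/n$.

The test learns $\widehat\theta=(\widehat w,\widehat u)$ from $n$ samples. It rejects independence if $n\widehat H_{\widehat\theta}>\widehat c_{\widehat\theta}$ on $n$ fresh samples. With the permutation quantile in this last step, its level is at most $\alpha$.

### 3.3. Log-concave distributions

A probability measure is *log-concave* if it has a log-concave density on an affine subspace, possibly a point. Products, linear images and conditioning on convex sets preserve this property. A symmetric log-concave real variable $\zeta$ with variance $\rho^2>0$ satisfies [10, Sec. 5]

$$\text{the density of }\zeta\text{ is at most }1/\rho,\qquad \mathbb P(|\zeta|>\tau\rho)\le e^{1-\tau}\quad(\tau>0). \tag{3}$$

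## 4. Learning importance weights in high dimension

### 4.1. The pitfall of the unregularized criterion

The threshold term was introduced in [11] to remove a spurious maximum at zero bandwidth. In high dimension, spurious maxima also appear at large bandwidth.

**Proposition 1** (Variance Collapse). *Let $Y$ be a fair sign. There is a constant $C_\alpha$ with the following property. Suppose that at least $C_\alpha n$ coordinates of $X$ form a standard Gaussian vector independent of $Y$. Then the supremum of $\widehat J_0$ over weights $w$ supported on those coordinates tends to infinity in probability.*

A positive number divided by zero is read as $+\infty$. The kernels in the proposition see only noise. Their weights make the values $\widehat f_\theta(x_i,y_i)$ nearly equal, so the estimated variance collapses. The constant $\lambda>0$, which [11] adds in practice, therefore has a statistical role. We next show that no other regularization is needed.

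### 4.2. Uniform bounds over all weights

We require one assumption.

**(A)** There are log-concave probability measures $\mu_a,\mu'_a$ such that $P_X\le\mu_1+\dots+\mu_\kappa$ and $P_Y\le\mu'_1+\dots+\mu'_\kappa$.

**Remark.** Assumption (A) covers Gaussian laws with any covariance, uniform laws on convex bodies, and finite mixtures and bounded reweightings of these. It also covers class labels. It places no condition on the dependence between $X$ and $Y$. The SD, Sin, GSign and ISA benchmarks of [11] satisfy it with $\kappa$ independent of the dimension.

**Theorem 1** (Uniform Embedding Bound). *Assume (A).*

*(a) If $\log d\le n^{1/8}$, then*
$$\mathbb E\Delta\le C\kappa^2\sqrt{\frac{\log(nd)}{n}}.$$

*(b) For every $d$ and every integer $m\ge1$,*
$$\mathbb E\Delta\le C\kappa^2\Big(e^{-cm^{1/3}}+\frac{m^3\Lambda^2}{n}\Big)^{1/2}.$$
*In particular, $\mathbb E\Delta\to0$ if $\kappa$ is bounded and $\log d=o(\sqrt n)$.*

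**Analysis.** The proof, in *Appendix* B, runs as follows. The value $k_w(x,x')$ is the probability that $x-x'$ lies in a random box whose faces arrive as a Poisson process. A face far outside the current conditional spread of its coordinate removes almost no mass and can be dropped. Any other face has a fair chance of halving the mass of the box. So after a few retained faces, either the box is essentially determined or it is essentially empty. Keeping $m$ faces costs an error $e^{-cm^{1/3}}$, whatever $w$ and $d$ are, while describing them takes only $O(m\Lambda)$ bits.

**Remark.** The proof bounds the Rademacher complexity of the union of the unit balls of all $\mathcal H_\theta$. It therefore applies equally to two-sample testing and supervised learning with these kernels.

For $\delta\in(0,1)$ write
$$\epsilon_n=\kappa^2\sqrt{\Lambda/n}+\sqrt{\log(1/\delta)/n}+1/(\alpha n).$$

**Theorem 2** (Uniform Bound for the Criterion). *Assume (A) and $\log d\le n^{1/8}$. With probability at least $1-\delta$, for all $\theta\in\Theta$,*
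$$|\widehat H_\theta^{1/2}-H_\theta^{1/2}|\le C\epsilon_n,\qquad|\widehat\sigma_\theta^2-\sigma_\theta^2|\le C\epsilon_n .$$
*On the same event, let $\lambda\ge0$ and $b\in(0,1]$ satisfy $\lambda\ge b^2$ or $\epsilon_n\le cb^2$. Then*
$$\sup_{\theta:\ \sigma_\theta^2+\lambda\ge b^2}|\widehat J_\lambda(\theta)-J_\lambda(\theta)|\le C\epsilon_n/b^3 .$$

For $\lambda=0$ this has the form of [11, Theorem 1]. Under (A), the factor $d\log n$ becomes $\log(nd)$, and the radius and Lipschitz constants disappear. For $\lambda=b^2$ the supremum runs over all of $\Theta$.

### 4.3. Theoretical analysis for the independence test

Ren et al. interpret large weights as marking important dimensions. The next result supports this when $d\gg n$. It controls the sum of all the irrelevant weights.

**Theorem 3** (Weights of Irrelevant Dimensions). *Assume (A), $\log d\le n^{1/8}$ and $0<\lambda\le1$. Let the subvector $X_I$ be log-concave and independent of $(X_{I^c},Y)$. Suppose that $J^*=\sup_\theta J_\lambda(\theta)>0$ and $\widehat J_\lambda(\widehat\theta)\ge\sup_\theta\widehat J_\lambda(\theta)-\epsilon_n$. Then, with probability at least $1-\delta$,*
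$$\min\Big\{1,\ \sum_{p\in I}\widehat w_p\operatorname{Var}X_p\Big\}\le\frac{C\epsilon_n}{\lambda^{5/2}J^*}.$$

Let $H^*=\sup_\theta H_\theta$ be the dependence visible to the best weights.

**Theorem 4** (Power). *Assume (A), $\log d\le n^{1/8}$ and $\lambda>0$. Suppose that $\widehat J_\lambda(\widehat\theta)\ge\frac12\sup_\theta\widehat J_\lambda(\theta)$ whenever this supremum is positive. There is $C_*=C_*(\alpha,\delta,\kappa)$ such that the test rejects with probability at least $1-\delta$ if*
$$\min\{H^*,\sqrt{\lambda H^*}\}\ge C_*\frac{\log(nd)}{n}.$$

For $\lambda\ge\Lambda/n$ the condition reduces to $H^*\gtrsim\Lambda/n$. Thus, for fixed $\lambda$, a fixed dependence hidden among $d$ coordinates is detected from a number of samples polylogarithmic in $d$.

## 5. Sharpness of the bounds

For $d_x\ge n$ and $d_y=1$, the next result matches Theorems 1(a) and 4 up to constants.

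**Proposition 2** (Optimal Rates). *Let $2\le d_x\le e^n$ and $d_y=1$.*

*(a) If $X\sim\mathcal N(0,I_{d_x})$, then $\mathbb E\Delta\ge c\sqrt{\log d_x/n}$.*

*(b) Every level-$\alpha$ independence test based on $2n$ samples has power at most $\alpha+d_x^{-1/4}$ against some Gaussian law with $H^*\ge c\log d_x/n$.*

The number of admissible dimensions is limited by the tails of the coordinates.

**Proposition 3** (Onset of Overfitting). *Let $X$ have i.i.d. coordinates from a fixed centered law with finite variance, and let $Y$ be an independent fair sign. Suppose that some sequence $t_n$ satisfies $\liminf t_n^2/n>0$ and $d_x\,\mathbb P(|X_1|>t_n)\ge n^2$. Then $H^*=0$, but*
$$\liminf_n\ \mathbb E\sup_\theta\widehat H_\theta^{1/2}>0,\qquad\liminf_n\ \mathbb E\Delta>0.$$

Standard Laplace coordinates are log-concave, and $t_n=\frac12\log d_x$ is admissible whenever $\log d_x\gtrsim\sqrt n$. Together with Theorem 1(b), this shows that **uniform consistency over log-concave marginals holds if and only if $\log d=o(\sqrt n)$.**

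For Student coordinates with finite variance, $t_n=\sqrt n$ is admissible with $d$ polynomial in $n$. Hence Theorem 1 has no distribution-free version.

## 6. Conclusion

For log-concave data, unpenalized importance weights cost only a logarithm of the dimension, provided the variance in the criterion is regularized. The results have three limitations. They do not show that gradient ascent finds a near-maximizer. The exact rate for $n^{1/8}<\log d\ll\sqrt n$ is not determined. Finally, image data need not satisfy (A), so we give a mechanism for the experiment in [11] rather than a guarantee for that dataset.

## Appendix A. Proof of Proposition 1

Take $u=1$. Let $\bar y$ be the mean label, $\tilde y$ the centered label vector and $e=\tilde y/\|\tilde y\|$. Then $\mathbf L_c$ is a positive multiple of $ee^T$.

Write each centered noise column as $\tilde x_p=t_pe+g_p$. Given the labels, $t_p$ is standard normal and $g_p$ is standard Gaussian in the $(n-2)$-dimensional space orthogonal to $\mathbf 1$ and $e$. All these variables are independent. For $C_\alpha$ large, with probability tending to one we can select $3n$ columns with $t_p^2\ge8/\alpha$, and all of them satisfy $\|g_p\|^2\le2n$.

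Wendel's theorem [15] states that $N$ independent symmetric vectors with densities in $\mathbb R^q$ lie in a common half-space through the origin with probability $\mathbb P(\mathrm{Bin}(N-1,\frac12)\le q-1)$. Apply it to the $3n$ vectors $t_pg_p$. With probability tending to one, there is a nonzero $w\ge0$ with $\sum_pw_pt_pg_p=0$.

Use the weights $\eta w$ and let $\eta\downarrow0$. Then $\mathbf K_c/(2\eta)\to\mathbf G=\sum_pw_p\tilde x_p\tilde x_p^T$. The quantities $\widehat H,\widehat\sigma,\mathcal E_0$ are continuous and homogeneous of degree one in $\mathbf K_c$, so their ratios converge to the values at $\mathbf G$. At $\mathbf G$, for large $n$,
$$\frac{\mathcal E_0}{n\widehat H}=\frac{n}{(n-1)^2}\cdot\frac{\sum_pw_p(t_p^2+\|g_p\|^2)}{\sum_pw_pt_p^2}\le\frac\alpha2 .$$
Moreover $\mathbf Ge$ is a positive multiple of $e$, so $\widehat f(x_i,y_i)$ is proportional to $\tilde y_i^2=1-2\bar yy_i+\bar y^2$. This gives $\widehat\sigma/\widehat H=4|\bar y|/\sqrt{1-\bar y^2}$. By (2), the supremum of $\widehat J_0$ is at least $\sqrt{1-\bar y^2}/(8|\bar y|)$, which tends to infinity in probability. □

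## Appendix B. Proof of Theorem 1

Since $\Delta\le2$, we may assume that $n$ exceeds an absolute constant, and that $m\le n$ in (b).

### B.1. Reduction to a Rademacher chaos

Let $\varepsilon_i$ be independent signs. Symmetrization gives
$$\mathbb E\Delta\le\frac2n\,\mathbb E\sup_\theta\Big\|\sum_i\varepsilon_i\,\phi(x_i)\otimes\psi(y_i)\Big\|.$$
Give $x_i$ the label $a$ with probability $\frac{d\mu_a}{d(\mu_1+\dots+\mu_\kappa)}(x_i)$, so that $\mathbb P(x_i\in S,\text{ label }a)\le\mu_a(S)$. Label $y_i$ in the same way.

By the triangle inequality, at the cost of a factor $\kappa^2$ we may keep only the observations with one fixed pair of labels. Call these observations, and pairs $i<j$ of them, *active*. The squared norm of the active sum is at most $n+2Z$, where
$$Z=\sup_\theta\Big|\sum_{\text{active }i<j}\varepsilon_i\varepsilon_j\,k_w(x_i,x_j)\,l_u(y_i,y_j)\Big|\le n^2 .$$
It therefore suffices to show that, with probability at least $1-C/n$,
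$$Z\le Cn\Lambda\ \text{ in (a)},\qquad Z\le Cn^2e^{-cm^{1/3}}+Cnm^3\Lambda^2\ \text{ in (b)}. \tag{4}$$

We define all objects for $X$. Primes denote their counterparts for $Y$.

Let $\nu$ be the law of the difference $V$ of two independent draws from $\mu_a$. It is symmetric and log-concave. A given pair is active with $x_i-x_j\in S$ with probability at most $\nu(S)$. Let $N(S)$ be the number of such pairs.

Delete the coordinates with $V_p=0$ almost surely. Rescale the others so that $\mathbb EV_p^2=1$. This does not change the supremum over $w$.

### B.2. Boxes

Let $h=(nd)^{-5}$, and let $\lceil r\rceil_h$ denote $r$ rounded up to a multiple of $h$. The *constraint* $(p,r)$ is the condition $|v_p|\le\lceil r\rceil_h$. Let $\mathcal B_s$ be the family of boxes defined by at most $s$ constraints with $r\le n^3$. Then $\log|\mathcal B_s|\le Cs\Lambda$.

Call a box $A$ *live* if $\nu(2A)>n^{-4}$, and *dead* otherwise. For live $A$ put
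$$\rho_p(A)^2=\mathbb E[V_p^2\mid V\in2A],\qquad T(A,p,\tau)=A\cap\{|v_p|>\tau\rho_p(A)\}.$$
The conditional law of $V_p$ is symmetric and log-concave. Its variance and its density are both at most $n^4$. Hence, by Chebyshev's inequality and (3),
$$n^{-4}/6\le\rho_p(A)\le n^2,\qquad\nu(T(A,p,\tau))\le e^{1-\tau}. \tag{5}$$
In particular $h\le\rho_p(A)/16$. If $r\le\rho_p(A)/16$, then $2\lceil r\rceil_h\le\rho_p(A)/4$. By the density bound in (3),
$$\text{adding a constraint }(p,r)\text{ with }r\le\rho_p(A)/16\text{ at least halves }\nu(2A). \tag{6}$$

### B.3. Implicit sparsity

Fix $w$. Let constraints $(p,r)$ arrive at times $t\in[0,1]$ as a Poisson process with intensity $2w_pr\,dr\,dt$. Write $\mathbb E_\Pi$ for expectation over this auxiliary process and an independent one for $Y$.

Let $B$ be the set of points satisfying all the constraints. The probability that $v\in B$ lies between $\exp(-\sum_pw_pv_p^2)$ and $\exp(-\sum_pw_p(|v_p|-h)_+^2)$.

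Fix an integer $m\le n$ and put $R=m^{1/3}$. Start from the whole space and process the constraints in time order. When the current box is $A$, *accept* $(p,r)$ and add it to $A$ if $r\le R\rho_p(A)$. Otherwise *reject* it. The run ends in one of three ways:

- it *dies* as soon as the box is dead;
- it is *exhausted* if $m$ constraints have been accepted and the box is still live;
- it is *complete* if it reaches time 1 first.

Let $A_m$ be the final box. By (5), $B\subseteq A_m\in\mathcal B_m$. The runs for different $m$ use the same Poisson process.

**Lemma 1.** *For every $w$ and every finite measure $\pi$,*
$$\mathbb E_\Pi[\pi(A_m\setminus B);\text{ complete}]\le m\int_R^\infty\max_{A,p}\pi(T(A,p,\tau))\,2\tau\,d\tau, \tag{7}$$
*where $A$ ranges over the live boxes in $\mathcal B_m$. Moreover,*
$$\mathbb E_\Pi[\nu(2A_m);\text{ exhausted}]\le e^{-R/512}, \tag{8}$$
$$\mathbb E_\Pi\,\nu(A_m\setminus B)\le Ce^{-cR}+n^{-4}. \tag{9}$$

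**Proof.** Let $S_t=\sum_pw_p\rho_p(A)^2$, where $A$ is the box just before time $t$. Set $S_t=0$ after the run has ended. Acceptances occur at rate $R^2S_t$ and number at most $m$. Hence $\mathbb E_\Pi\int_0^1S_t\,dt\le m$.

In a complete run, every point of $A_m\setminus B$ violates a rejected constraint. Suppose $(p,\tau\rho_p(A))$ was rejected while the box was $A$. Then $\tau>R$, and the points of $A_m$ that violate it lie in $T(A,p,\tau)$. Such constraints arrive with intensity $w_p\rho_p(A)^2\,2\tau\,d\tau\,dt$. Summing over them with the compensation formula for Poisson processes gives (7).

For (8), assume $w\ne0$ and continue the process beyond time 1. Given the past, an accepted constraint satisfies $r\le\rho_p(A)/16$ with probability $(16R)^{-2}$. By (6), each acceptance multiplies the expectation of $\nu(2A)\mathbf 1\{A\text{ live}\}$ by at most $1-1/(512R^2)$. After $m=R^3$ acceptances this gives (8).

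For (9), use (7) with $\pi=\nu$ and (5) on complete runs. Use (8) on exhausted runs, and $\nu(A_m)\le n^{-4}$ on runs that die. □

### B.4. A good event for the data

For a set $S\subseteq\mathbb R^d$ put
$$Q(S)=\sum_{\text{active }i<j}\varepsilon_i\varepsilon_j\mathbf 1\{(x_i-x_j,\,y_i-y_j)\in S\}.$$

**Lemma 2.** *Fix $m\le n$ and let $\bar R=\lceil C_1m\Lambda\rceil$, where $C_1$ is a large absolute constant. With probability at least $1-C/n$, the following statements and their counterparts for $Y$ hold.*

1. *Every coordinate of every active difference has absolute value at least $(nd)^{-3}$.*
2. *For all $s\ge1$ and $F_1,F_2\in\mathcal B_s\cup\{\emptyset\}$, we have $N(F_1\triangle F_2)\le Cn^2\nu(F_1\triangle F_2)+Cns\Lambda$.*
3. *For live $A\in\mathcal B_m$, all $p$ and all $\tau\ge1$, we have $N(T(A,p,\tau))\le Cn^2e^{-\tau/2}+Cnm\Lambda/\tau$. This count is zero for $\tau\ge\bar R$.*
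4. *For dead $A\in\mathcal B_m$, we have $N(A)\le C(m\Lambda)^2$.*
5. *For all $s\ge1$, let each of $S_1,S_2$ be empty or of the form $F\times F'$ with $F\in\mathcal B_s$, $F'\in\mathcal B'_s$. If $S_1\triangle S_2$ contains the differences of $N_{12}$ active pairs, then $|Q(S_1)-Q(S_2)|\le Cs\Lambda\sqrt{N_{12}}$.*

**Proof.** Item 1 follows from the density bound in (3) and a union bound.

For items 2 and 3, split all pairs into at most $n$ matchings. Within one matching, the number of active differences in a set $S$ is binomial with mean at most $n\nu(S)$. For $t>n\nu(S)$, it is at least $t$ with probability at most $(en\nu(S)/t)^t$.

For item 2 take $t=e^2n\nu(S)+C_1s\Lambda$, which gives probability at most $e^{-C_1s\Lambda}$. For item 3 and integer $\tau\le\bar R$, take $t=e^2ne^{-\tau/2}+C_1m\Lambda/\tau$. By (5), this gives probability at most $e^{-C_1m\Lambda/2}$. Also, $T(A,p,\bar R)$ contains an active difference with probability at most $n^2e^{1-\bar R}$. Union bounds prove both items, and other values of $\tau$ follow by monotonicity.

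For item 4, two points of $x+A$ differ by a point of $2A$. So $\mu_a(x+A)\le\nu(2A)^{1/2}\le n^{-2}$ for every $x$. Consider the graph of active pairs with difference in $A$. A given vertex has at least $t$ neighbours with probability at most $n^{-t}$. There are $t$ disjoint edges with probability at most $(n^2\nu(A))^t\le n^{-2t}$. Take $t=\bar R$ and apply a union bound. A graph with neither configuration has fewer than $2t^2$ edges.

For item 5, condition on the data and labels. Bonami's inequality [3] states that $\|\sum_{i<j}a_{ij}\varepsilon_i\varepsilon_j\|_{L^q}\le(q-1)(\sum a_{ij}^2)^{1/2}$ for $q\ge2$. Hence $|Q(S_1)-Q(S_2)|>eq\sqrt{N_{12}}$ with probability at most $e^{-q}$. Take $q=C_1s\Lambda$ and sum over the sets and over $s$. □

This event does not involve $\theta$. From now on, fix data and signs in it.

For $0\le\eta\le\frac12$ and $t\ge0$ we have $e^{-(1-\eta)t}-e^{-t}\le\eta$. By item 1, it follows that for every active pair the probability that $x_i-x_j\in B$ is within $2(nd)^{-2}$ of $k_w(x_i,x_j)$. The same holds for $Y$. Therefore
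$$Z\le2+\sup_\theta\mathbb E_\Pi|Q(B\times B')|. \tag{10}$$

### B.5. Proof of part (b)

We have
$$|Q(B\times B')|\le|Q(A_m\times A'_m)|+N(A_m\setminus B)+N'(A'_m\setminus B').$$
The first term is at most $Cnm\Lambda$ by item 5.

For the second term, on complete runs apply (7) with $\pi=N$ and item 3. On other runs, bound it by $N(A_m)$ and use item 2, (8) and the definition of a dead box. This gives
$$\mathbb E_\Pi N(A_m\setminus B)\le Cm\int_R^{\bar R}\big(n^2\tau e^{-\tau/2}+nm\Lambda\big)d\tau+Cn^2\big(e^{-R/512}+n^{-4}\big)+Cnm\Lambda .$$
The right side is at most $Cn^2e^{-cR}+Cnm^3\Lambda^2$. The third term is handled in the same way. With (10), this proves (4) in case (b).

The consistency claim follows by letting $n\to\infty$ and then $m\to\infty$.

### B.6. Proof of part (a)

Choose a power of two $M\le C\log^3n$ so large that the exponential terms in (8) and (9) are at most $n^{-8}$ for $m=M$. Use Lemma 2 with $m=M$. By (8), the run with parameter $M$ is exhausted with probability at most $n^{-4}$.

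By items 2 and 5, boxes with at most $s$ constraints satisfy
$$|Q(F_1\times F'_1)-Q(F_2\times F'_2)|\le Cns\Lambda\big(\nu(F_1\triangle F_2)+\nu'(F'_1\triangle F'_2)\big)^{1/2}+C\sqrt n\,(s\Lambda)^{3/2}. \tag{11}$$

**Step 1: chaining up to $A_M$.** Both $A_m$ and $A_{2m}$ contain $B$, so (9) bounds $\mathbb E_\Pi\nu(A_m\triangle A_{2m})$. Item 5 gives $|Q(A_1\times A'_1)|\le Cn\Lambda$. Summing (11) over $m=1,2,4,\dots,M/2$ and using Jensen's inequality,
$$\mathbb E_\Pi|Q(A_M\times A'_M)|\le Cn\Lambda\Big(1+\sum_m m\big(e^{-cm^{1/3}}+n^{-2}\big)\Big)+C\sqrt n(M\Lambda)^{3/2}\le Cn\Lambda+C\sqrt n(M\Lambda)^{3/2}.$$

**Step 2: restoring the nearby constraints.** Consider the run with parameter $M$. Form $G$ by adding to $A_M$ every rejected constraint that had $r\le\bar R\rho_p(A)$ on arrival. Then $B\subseteq G\subseteq A_M$. Since $\bar R\le n$, these constraints have $r\le n^3$.

The run has at most $M$ stages during which the box is constant. Within a stage, each arriving constraint with $r\le\bar R\rho_p(A)$ is accepted with probability $(R/\bar R)^2\ge\bar R^{-2}$. So the number restored from one stage is dominated by a geometric variable with second moment at most $2\bar R^4$.

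The total number $s$ of constraints in $G$ and $G'$ therefore satisfies $(\mathbb E_\Pi s^2)^{1/2}\le CM\bar R^2\le CM^3\Lambda^2$. Also $\mathbb E_\Pi\nu(A_M\setminus G)\le2n^{-4}$ by (9). Now (11) and the Cauchy-Schwarz inequality give
$$\mathbb E_\Pi|Q(G\times G')-Q(A_M\times A'_M)|\le C(M\Lambda)^3/n+C\sqrt n(M\Lambda)^{9/2}.$$

**Step 3: passing to $B$.** Suppose both runs are complete. A point of $G\setminus B$ then lies in some $T(A,p,\bar R)$, which contains no active difference by item 3. The same holds for $Y$, so $Q(G\times G')=Q(B\times B')$.

If either run dies, both sums have at most $C(M\Lambda)^2$ terms by item 4. In the remaining case a run is exhausted. This has probability at most $2n^{-4}$, and the two sums differ by at most $n^2$.

Combining the three steps with (10),
$$Z\le Cn\Lambda+C\sqrt n\,(M\Lambda)^{9/2}.$$
Since $\Lambda\le Cn^{1/8}$ and $M\le C\log^3n$, we have $M^{9/2}\Lambda^{7/2}\le C\sqrt n$. This proves (4) in case (a). □

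## Appendix C. Proofs of Theorems 2–4

### C.1. Proof of Theorem 2

Changing one observation changes $\Delta$ by at most $2/n$. By McDiarmid's inequality and Theorem 1(a), $\Delta\le C\epsilon_n$ with probability at least $1-\delta$.

Let $m_{XY}=\mathbb E[\phi(X)\otimes\psi(Y)]$. Then
$$\widehat\Sigma_\theta-\Sigma_\theta=(\widehat m_{XY}-m_{XY})-(\widehat m_X-m_X)\otimes\widehat m_Y-m_X\otimes(\widehat m_Y-m_Y). \tag{12}$$
The three differences are the embedding errors at $(w,u)$, $(w,0)$ and $(0,u)$. Hence
$$|\widehat H_\theta^{1/2}-H_\theta^{1/2}|\le\|\widehat\Sigma_\theta-\Sigma_\theta\|\le3\Delta. \tag{13}$$
It also follows that $\|\widehat f_\theta-f_\theta\|_\infty\le C\Delta$. Both functions are bounded by 2.

Expanding the tensor product writes $f_\theta$ as a sum of four functions. They lie in the unit balls of $\mathcal H_{(w,u)}$, $\mathcal H_{(w,0)}$, $\mathcal H_{(0,u)}$ and $\mathcal H_{(0,0)}$. A product of functions from the unit balls of $\mathcal H_{\theta_1}$ and $\mathcal H_{\theta_2}$ lies in the unit ball for the product kernel [1], which is that of $\mathcal H_{\theta_1+\theta_2}$.

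Thus $|(P_n-P)f_\theta|\le4\Delta$ and $|(P_n-P)f_\theta^2|\le16\Delta$. This gives $|\widehat\sigma_\theta^2-\sigma_\theta^2|\le C\Delta$.

For the last claim, either hypothesis ensures $\widehat\sigma_\theta^2+\lambda\ge b^2/2$. By (1) and (2), the numerators of $\widehat J_\lambda$ and $J_\lambda$ differ by at most $C\epsilon_n$. The reciprocals of the denominators differ by at most $C\epsilon_n/b^3$. Since $H_\theta\le1$, the bound follows. □

### C.2. Proof of Theorem 3

Given $\theta$, let $\theta_0$ be obtained by setting $w_I=0$. Let $V$ be the difference of two independent copies of $X_I$. Put $U=\sum_{p\in I}w_pV_p^2$ and $a=\mathbb Ee^{-U}$.

By independence, $\Sigma_\theta$ is the tensor product of $\Sigma_{\theta_0}$ with the mean embedding of $X_I$, whose squared norm is $a$. Hence $H_\theta=aH_{\theta_0}$ and $\mathbb E[f_\theta\mid X_{I^c},Y]=af_{\theta_0}$. The latter gives $\sigma_\theta^2\ge a^2\sigma_{\theta_0}^2$. By (1),
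$$J_\lambda(\theta)^2\le J_\lambda(\theta_0)^2\Big(1-\frac{\lambda(1-a^2)}{a^2\sigma_{\theta_0}^2+\lambda}\Big)\le(J^*)^2\Big(1-\frac{\lambda(1-a)}{17}\Big).$$
Theorem 2 with $b^2=\lambda$ gives $J_\lambda(\widehat\theta)\ge J^*-C\epsilon_n\lambda^{-3/2}$. So at $\theta=\widehat\theta$ we have $1-a\le C\epsilon_n/(\lambda^{5/2}J^*)$.

By (3) and Minkowski's inequality, $\mathbb EU^2\le C(\mathbb EU)^2$. The Paley-Zygmund inequality then gives $1-a\ge c\min\{1,\mathbb EU\}$. Finally, $\mathbb EU=2\sum_{p\in I}w_p\operatorname{Var}X_p$. □

### C.3. Proof of Theorem 4

Work on the event of Theorem 2 with $\delta/2$ in place of $\delta$. Choose $\theta^*$ with $H_{\theta^*}\ge H^*/2$. For $C_*$ large, $H^*/4\le\widehat H_{\theta^*}\le2H^*$ and $\widehat c_{\theta^*}/n\le H^*/8$. By (1) and (2),
$$\widehat H_{\widehat\theta}\ge\sqrt\lambda\,\widehat J_\lambda(\widehat\theta)\ge\frac{\sqrt\lambda\,H^*}{16\sqrt{32H^*+\lambda}}\ge c\min\{H^*,\sqrt{\lambda H^*}\}\ge\frac{cC_*\Lambda}{n}.$$
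For $C_*$ large, Theorem 2 now yields $H_{\widehat\theta}\ge cC_*\Lambda/(4n)$.

On the fresh sample, $\widehat\theta$ is fixed. Each embedding error in (12) then has mean squared norm at most $1/n$. So, with probability at least $1-\delta/2$, the test statistic satisfies
$$(n\widehat H_{\widehat\theta})^{1/2}\ge(nH_{\widehat\theta})^{1/2}-3\sqrt{2/\delta}.$$
For $C_*$ large this exceeds $\alpha^{-1/2}$, and the test rejects by (2). □

## Appendix D. Proofs of Propositions 2 and 3

### D.1. Proof of Proposition 2

(a) The function $e^{-x_p^2}$ has unit norm when $w$ is the $p$-th basis vector and $u=0$. These functions of $X$ are independent, so we may symmetrize with independent signs $\varepsilon_{ip}$. Jensen's inequality and the standard bound for maxima of Rademacher sums give
$$\mathbb E\Delta\ge\frac cn\,\mathbb E\max_p\Big|\sum_i\varepsilon_{ip}\Big|\ge c\sqrt{\log d_x/n}.$$

(b) We use the standard mixture argument. Let $X\sim\mathcal N(0,I_{d_x})$ and $\varrho^2=\log d_x/(8n)$. Under $P_p$, let $Y=\varrho X_p+\sqrt{1-\varrho^2}\,\xi$ with $\xi$ an independent standard normal variable. Under $P_0$, let $Y=\xi$.

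The one-sample likelihood ratios $\ell_p=dP_p/dP_0$ satisfy $\mathbb E_0\ell_p\ell_{p'}=1$ for $p\ne p'$, and $\mathbb E_0\ell_p^2=(1-\varrho^2)^{-1}$. The uniform mixture of the laws $P_p^{2n}$ therefore has $\chi^2$-divergence from $P_0^{2n}$ at most
$$(1-\varrho^2)^{-2n}/d_x\le d_x^{-1/2}.$$
So the average power over $p$ is at most $\alpha+d_x^{-1/4}$.

The function $g(t)=\sqrt2\,te^{-t^2}$ has unit norm for the kernel $e^{-(t-t')^2}$. Let $g_j$ be its orthonormal Hermite coefficients; then $g_1\neq0$. Under $P_p$,
$$(H^*)^{1/2}\ge\operatorname{Cov}(g(X_p),g(Y))=\sum_{j\ge1}g_j^2\varrho^j\ge g_1^2\varrho.\qquad\square$$

### D.2. Proof of Proposition 3

Form $n$ disjoint groups of $\lfloor d_x/n\rfloor$ coordinates. In group $i$, let $p(i)$ be the first coordinate at which observation $x_i$ is largest in absolute value. With probability at least $1-ne^{-n/2}$, we have $|x_{i,p(i)}|>t_n$ for every $i$.

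Put weight $t_n^{-2}$ on $p(i)$ for each of the $n_+$ indices with $y_i=1$, and weight zero elsewhere. Let $f=k_w(0,\cdot)$ and $\beta=\mathbb E\exp(-X_1^2/t_n^2)$. By Jensen's inequality, $\beta\to1$ and $\liminf\beta^n>0$.

The choice of $p(j)$ depends only on $x_j$. Given the labels, it follows that
$$\mathbb Ef(x_i)=\beta^{n_+}\ \text{ if }y_i=-1,\qquad\mathbb Ef(x_i)\le(e^{-1}+o(1))\beta^{n_+-1}\ \text{ if }y_i=1 .$$
So the expected gap $\bar f_--\bar f_+$ between the two class averages of $f$ stays bounded away from zero.

Take $u=1$ and $g=l_1(1,\cdot)$. Both $f$ and $g$ have unit norm, so $\widehat H_\theta^{1/2}$ is at least the absolute value of their empirical covariance. Hence
$$\widehat H_\theta^{1/2}\ge\frac{n_+(n-n_+)}{n^2}\,(1-e^{-4})\,(\bar f_--\bar f_+).$$
Since $n_+/n\to\frac12$, the first claim follows. The second follows from (13), because $H_\theta=0$ for every $\theta$. □
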